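# Steering discrete semilinear wave equations exactly to flocks with two actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic harmonic lattice of $N=D^n$ sites with Rayleigh–Helmholtz friction, in which controls of size at most $M$ act only on a fixed set $S$ of sites. We assume $|S|M>NF_*$, where $F_*$ is the peak propulsion force. We prove that an initial state can be steered exactly to a given flock in finite time if and only if the actuators can maintain that flock and the state is invariant under every lattice symmetry that fixes each actuator. Flocks that saturate the control bound are included. For $D\ge 2n+1$, two suitably placed actuators with $M>NF_*/2$ therefore handle all initial states in any dimension, whereas controlling the linearization at a flock takes at least $2^n n!$ actuators. The proof continues a family of locally controllable periodic motions from an attracting speed to a repelling one. It does not give explicit controls or times.

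## 1. Introduction

### 1.1. Brief overview

The force
$$f(v)=(\alpha-\beta v^2)v,\qquad \alpha,\beta>0,$$
accelerates slow particles and brakes fast ones. When such particles are joined by springs, the simplest collective states are flocks, in which the lattice translates rigidly. Strikwerda, Tran and Tran [15] considered periodic lattices with a control at every site. They showed that if the control bound $M$ exceeds $F_*=\max_{v\ge0}f(v)$, then every state can be brought exactly to any flock whose elastic forces are strictly smaller than $M$. Their construction cancels the drift site by site, so it needs full actuation. They leave sparse controls and nonperiodic lattices for future work, and their theorems exclude saturated targets.

The same threshold appears in the work of Carrillo, Kalise, Rossi and Trélat [3] on planar swarms. For $M>NF_*$ they also obtain feedbacks that act on one agent at a time, but the active agent changes during the motion.

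We ask what can be done with a few actuators that never move. Linear theory suggests a pessimistic answer. In a linear network, symmetries that fix the inputs obstruct controllability, and so do certain partitions of the graph [1, 13]. These are not the only obstructions. One also needs at least as many inputs as the largest multiplicity of a Laplacian eigenvalue, and these multiplicities are large on a torus. See [12] for related results on grids.

For nonlinear networks, the effect of symmetry was examined numerically on three-node examples in [16]. Lie bracket conditions for oscillator networks were proved in [6] for strictly anharmonic springs. They were also proved in [7] under a propagation condition that needs a controlled site with exactly one uncontrolled neighbor. Neither result covers two actuators on a large harmonic torus of dimension $n\ge2$.

We show that, given enough total force, the cubic friction removes every obstruction to reaching a maintainable flock except symmetry.

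### 1.2. Settings and main goals

Let $n\ge1$, $D\ge2$, $h=1/D$ and $N=D^n$. We label the sites of the discrete torus by $\overline\Lambda=\mathbb Z_D^n$, so that the site $l$ sits at the point $hl$, and put
$$\Delta p(l)=\frac1{h^2}\sum_{i=1}^n\sum_{\sigma=\pm1}\big(p(l+\sigma e_i)-p(l)\big).$$
Fix a nonempty set $S\subset\overline\Lambda$. A control is *admissible* if it is measurable, vanishes outside $S$, and satisfies $|u_l(t)|\le M$. With $x=w$ and $v=w_t$, the equation $w_{tt}-\Delta w=f(w_t)+u$ becomes
$$\dot x=v,\qquad \dot v=\Delta x+f(v)+u,\qquad (x,v)(0)=(w_0,w_1).\tag{1.1}$$
Products and nonlinear functions of vectors are taken site by site. Solutions exist for all $t\ge0$, because the derivative $\sum_l(f(v_l)+u_l)v_l$ of the energy is bounded above.

**Definition 1.** A *flock* is a function $\varphi(l,t)=\bar\varphi(l)+\bar vt$ with $\bar v\in\{0,\pm\sqrt{\alpha/\beta}\}$. It is *maintainable* if
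$$\Delta\bar\varphi=0\ \text{ outside } S,\qquad |\Delta\bar\varphi|\le M\ \text{ on } S.$$
The data $(w_0,w_1)$ *can be steered to* $\varphi$ if there are an admissible control and a time $T$ such that $w=\varphi$ for all $t\ge T$.

Flocks with a constant profile are always maintainable. Let $G_S$ be the group of graph automorphisms of $\overline\Lambda$ that fix every site of $S$. Our questions are the following.

1. Given $S$, which data can be steered to which flocks?
2. How many actuators are needed to handle all data?

### 1.3. Main results

Put $r_*=\sqrt{\alpha/(3\beta)}$, so that $F_*=f(r_*)=\frac{2}{3\sqrt3}\sqrt{\alpha^3/\beta}$.

**Assumption 1.** The total available force satisfies
$$|S|\,M>NF_*.\tag{1.2}$$

**Theorem 1.1.** *Assume (1.2). The data $(w_0,w_1)$ can be steered to a flock $\varphi$ if and only if $\varphi$ is maintainable and $w_0,w_1$ are invariant under $G_S$.*

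For $S=\overline\Lambda$, condition (1.2) is the hypothesis $M>F_*$ of [15], and $G_S$ is trivial. In that case we recover the reachability statements of [15] and extend them to the saturated profiles, those with $\max|\Delta\bar\varphi|=M$.

**Theorem 1.2.** *Let $D\ge2n+1$.*

*(i) Let $S=\{0,b\}$, where the $2n$ residues $\pm b_1,\dots,\pm b_n$ are distinct, for example $b=(1,2,\dots,n)$. If $M>NF_*/2$, then all data can be steered to every maintainable flock.*

*(ii) If $|S|=1$, some data cannot be steered to any flock, whatever the value of $M$.*

*(iii) If the linearized equation $y_{tt}-\Delta y=f'(c)y_t+u$ is controllable from a set $S$ for some $c\in\mathbb R$, then $|S|\ge2^nn!$. If $D$ is even, then also $|S|\ge(2D-2)^{\lfloor n/2\rfloor}$.*

For example, on a $100\times100$ lattice the linearization needs at least $198$ actuators, while two sufficiently strong ones suffice for (1.1).

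The method also applies to other networks, including lattices with free boundaries. We write $\delta_a$ for the indicator of a site $a$.

**Theorem 1.3.** *Let $\Delta$ be the Laplacian of a connected undirected graph with $N\ge2$ vertices and positive edge weights. Let $\mathcal B_S$ be the smallest vector space of functions that contains the constants and the $\delta_a$, $a\in S$, and is closed under products and under $\Delta$. Assume (1.2). Then $(w_0,w_1)$ can be steered to a flock $\varphi$ if and only if $\varphi$ is maintainable and $w_0,w_1\in\mathcal B_S$.*

### Organization of the paper

Section 2 contains the proof of Theorem 1.1. Theorems 1.2–1.3 are deduced in Section 3, and Section 4 lists what remains open.

## 2. Proof of Theorem 1.1

The control has three phases. First, a constant push brings every state close to a fast uniform motion. Next, we follow a family of periodic motions from that speed to a neighborhood of rest. These periodic motions are close to the uniform ones, but have controllable linearizations. Finally, we go from a neighborhood of rest to the target along a trajectory constructed backward in time.

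The second phase combines ideas from Coron's return method [4] and from the deformation along steady states of Coron and Trélat [5]. The third follows the heteroclinic orbit from rest to a moving flock, which is also used in [3].

### 2.1. Necessity and notation

Suppose that $w=\varphi$ for $t\ge T$. Then $u=-\Delta\bar\varphi$ for almost every $t\ge T$, so $\varphi$ is maintainable.

Let $\gamma\in G_S$. For any maintainable flock, $\bar\varphi\circ\gamma-\bar\varphi$ is harmonic and vanishes on $S$, so it is zero. Thus $w\circ\gamma$ and $w$ solve the same equation and have the same state at time $T$. By uniqueness they agree at time $0$. This proves necessity.

For sufficiency, let $\mathcal E$ be the space of $G_S$-invariant functions. It contains the constant $\mathbf 1$, the $\delta_a$ with $a\in S$, and all maintainable profiles. It is closed under products and under $\Delta$. We may therefore regard (1.1) as a control system on $\mathcal X=\mathcal E\times\mathcal E$.

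Write $\langle p,p'\rangle=\sum_lp_lp'_l$ and $\operatorname{av}p=N^{-1}\sum_lp_l$, and let $\mathcal E_0=\{p\in\mathcal E:\operatorname{av}p=0\}$. The operator $\Delta$ is invertible on $\mathcal E_0$. Since (1.1) is unchanged when a constant is added to $x$, the *reduced state* $(x-\operatorname{av}x,v)$ obeys a control system on
$$\mathcal Q=\mathcal E_0\times\mathcal E,\qquad\text{with norm}\quad \|(x,v)\|^2=\langle v,v\rangle-\langle\Delta x,x\rangle .$$
When working in $\mathcal Q$, we identify positions that differ by a constant.

### 2.2. Generating the invariant functions

The next lemma is the only part of the sufficiency proof that uses the geometry of the torus. In the terminology of [2], it says that the torus is a Tinhofer graph.

**Lemma 2.1.** *Let $W$ be a vector space of functions on $\overline\Lambda$ that contains $\mathbf 1$ and the $\delta_a$, $a\in S$, and is closed under products and under $\Delta$. Then $\mathcal E\subset W$.*

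*Proof.* The graphs $\mathbb Z_4^n$ and $\mathbb Z_2^{2n}$ are isomorphic and have proportional Laplacians, so we may assume $D\ne4$. By polynomial interpolation, $W$ contains every function of finitely many of its elements. It is also stable under the adjacency operator $\mathsf A=h^2\Delta+2nI$. For $j\in\mathbb Z_D$, let $|j|$ be the cyclic distance from $j$ to $0$.

*Step 1. For $a\in S$, the function $\rho_a(l)=\sum_i|l_i-a_i|^2$ belongs to $W$.*

For an even function $g:\mathbb Z_D\to\mathbb R$, put $\hat g(l)=\sum_ig(l_i-a_i)$. Let $\mathcal G$ be the space of even $g$ with $\hat g\in W$. It contains the constants. The support of $(I+\mathsf A)^k\delta_a$ is the ball of radius $k$ about $a$. Hence the graph distance to $a$ lies in $W$, which means that $|\cdot|\in\mathcal G$. If $D\le3$, then $|j|^2=|j|$ and the step is complete.

Let $D\ge5$ and $J=\lfloor D/2\rfloor$, and let $\chi_k$ be the indicator of $\{|j|=k\}$. For $g\in\mathcal G$ and $t\in\mathbb R$, the even function
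$$g^{[t]}(j)=\#\{\sigma=\pm1:\ g(j+\sigma)-g(j)=t\}$$
belongs to $\mathcal G$, because
$$\widehat{g^{[t]}}=\sum_r 1_{\{\hat g=r\}}\,\mathsf A1_{\{\hat g=r+t\}}.$$
We have $|\cdot|^{[1]}=1+\chi_0-\chi_J$. If $D$ is odd, then $|\cdot|^{[0]}=\chi_J$. If $D$ is even, then $J\ge3$ and
$$(\chi_0-\chi_J)^{[-1]}=2\chi_0+\chi_{J-1},\qquad (2\chi_0+\chi_{J-1})^{[-2]}=2\chi_0 .$$
In both cases $\chi_0\in\mathcal G$.

Since $W$ is stable under $\Delta$, the space $\mathcal G$ is stable under second differences. For $k\le J$, the $k$-th iterated second difference of $\chi_0$ is supported in $\{|j|\le k\}$ and is nonzero where $|j|=k$. So $\mathcal G$ contains all even functions, including $|\cdot|^2$.

*Step 2. Moving between orbits.*

Call $(l,i,\sigma)$ a *move* from $l$ to $l+\sigma e_i$, and call
$$\theta=\big(\sigma(l_i-a_i)\big)_{a\in S}\in\mathbb Z_D^S$$
its *type*. The move changes $\rho_a$ by $|\theta_a+1|^2-|\theta_a|^2$. The map $j\mapsto|j+1|^2-|j|^2$ is injective on $\mathbb Z_D$. Indeed, for $-D/2\le j<D/2$ its value is $2j+1$, except that it is $0$ at $j=(D-1)/2$ when $D$ is odd. Thus the type of a move and the increment of $\rho=(\rho_a)_{a\in S}$ determine each other.

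Define $T_\theta p(l')$ as the sum of $p(l)$ over the moves $(l,i,\sigma)$ of type $\theta$ that end at $l'$. Then $T_\theta$ is a sum of operators $p\mapsto1_{\{\rho=r'\}}\mathsf A(1_{\{\rho=r\}}p)$, so it preserves $W$.

Let $H\subset G_S$ consist of the maps $l\mapsto Rl+l^0$ that fix $S$ pointwise, with $R$ a signed permutation matrix. These maps preserve types, so $T_\theta$ preserves $H$-invariance. Attach to a site $l$ the unordered list of the $n$ vectors $(l_i-a_i)_{a\in S}$, each taken up to sign. This list is constant on $H$-orbits. Conversely, if $l$ and $\tilde l$ have the same list, some $R$ satisfies $R(l-a)=\tilde l-a$ for all $a\in S$. Then $y\mapsto\tilde l+R(y-l)$ belongs to $H$ and sends $l$ to $\tilde l$.

A move of type $\theta$ replaces one entry $\pm\theta$ of the list by $\pm(\theta+(1,\dots,1))$. So if one move of type $\theta$ leads from an orbit $O$ to an orbit $O'$, then all moves of that type from $O$ end in $O'$. It follows that $T_\theta1_O$ is a positive multiple of $1_{O'}$. Starting from an orbit $\{a\}$, $a\in S$, and using connectedness, we find that $W$ contains the indicator of every $H$-orbit. Every element of $\mathcal E$ is $H$-invariant, so $\mathcal E\subset W$. ∎

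**Remark 1.** Taking $W=\mathcal E$ in this proof shows that $G_S$ and $H$ have the same orbits when $D\ne4$.

### 2.3. Regular controls

On $\mathcal X$, consider the vector fields $F(x,v)=(v,\Delta x+f(v))$ and $B_a=(0,\delta_a)$, $a\in S$. We use the bracket $[Y,Z]=DZ\,Y-DY\,Z$. Let $\mathfrak I$ be the smallest vector space of fields that contains the $B_a$ and is stable under brackets with $F$ and the $B_a$. By the Jacobi identity, $\mathfrak I$ is a Lie algebra.

**Lemma 2.2.** *$\mathfrak I$ contains every constant vector field on $\mathcal X$.*

*Proof.* Let $W=\{p\in\mathcal E:(0,p)\in\mathfrak I\}$. We first extract the top-degree part of $F$, as in [10]. For $p,p',p''\in W$, successive brackets with $(0,p)$, $(0,p')$ and $(0,p'')$ show that $\mathfrak I$ contains
$$Y_p=\big(p,\ (\alpha-3\beta v^2)p\big),\qquad (0,-6\beta pp'v),\qquad (0,-6\beta pp'p'').$$
So $W$ is closed under triple products. If $p\in W$, then $\operatorname{sgn}p$ is an odd polynomial in $p$, and it too lies in $W$. Hence $Z=(0,(\operatorname{sgn}p)^2v)$ belongs to $\mathfrak I$. A direct computation gives
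$$[Z,Y_p]=\big(0,-(\alpha+3\beta v^2)p\big),\qquad Y_p-[Z,Y_p]=(p,2\alpha p).$$
Therefore $(p,0)\in\mathfrak I$, and then $[(p,0),F]=(0,\Delta p)\in\mathfrak I$.

Thus $W$ is stable under $\Delta$. The orthogonal projection onto the constants is a polynomial in $\Delta$, and applying it to $\delta_a$ gives $\mathbf 1\in W$. Taking $p''=\mathbf 1$ shows that $W$ is closed under products. By Lemma 2.1, $W=\mathcal E$. ∎

Call a control on $[0,t]$ *regular at* $X\in\mathcal X$ if the map from controls to final states, starting from $X$, has a surjective differential at that control. The range of this differential is
$$\operatorname{span}\{\mathcal R(t,t')B_a:\ 0\le t'\le t,\ a\in S\},\tag{2.1}$$
where $\mathcal R$ is the fundamental matrix of the linearized equation. A concatenation is regular as soon as one of its pieces is regular at its own starting point. Regularity depends on $X$ only through its reduced state.

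The next lemma is a version of Sontag's theorem on universal nonsingular controls [14]. We include a proof. It uses Frisch's theorem [8] that the ring of germs of real analytic functions along a compact cube is Noetherian.

**Lemma 2.3.** *For every compact $K\subset\mathcal X$ and every $\varepsilon>0$, there is an admissible control with $|u_l|\le M/2$, of duration less than $\varepsilon$, that is regular at every point of $K$.*

*Proof.* We use only piecewise constant controls with values $0$ and $\frac M2\delta_a$, $a\in S$.

First let $K$ be a point. Among the controls of duration less than $\varepsilon$, take one for which (2.1) has the largest dimension. Suppose that a covector $\xi\ne0$ annihilates (2.1). Extend the control in all possible ways, keeping the duration below $\varepsilon$, and transport $\xi$ by the adjoint linearized equation. By maximality, the range for an extension is the transport of the original range. Hence every resulting pair $(X,\xi)$ satisfies $\xi\cdot B_a=0$.

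Along the flow of $\tilde F\in\{F,\ F+\frac M2B_a\}$ we have $\frac d{dt}\,\xi\cdot Y(X)=\xi\cdot[\tilde F,Y](X)$. So the space of fields $Y$ with $\xi\cdot Y(X)=0$ for all these pairs is stable under brackets with $F$ and the $B_a$. It therefore contains $\mathfrak I$, contradicting Lemma 2.2.

In general, we may assume that $K$ is a cube. For a fixed control $u$, the determinant $d_u$ of the controllability Gramian is a real analytic function of the initial state. It vanishes exactly where $u$ is not regular. Suppose that $d_u$ vanishes at some $X\in K$. By the first case, we can append a control, using less than half of the remaining time, that makes the concatenation regular at $X$. This strictly decreases the zero set in $K$.

If the process never ended, it would produce controls $u_1,u_2,\dots$ for which the ideals $(d_{u_1},\dots,d_{u_k})$ increase strictly. This contradicts Frisch's theorem. ∎

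### 2.4. From arbitrary data to a neighborhood of rest

For $c\in\mathbb R$, define $\kappa_c\in\mathbb R$ and $\psi_c\in\mathcal E_0$ by
$$\kappa_c=-\frac{Nf(c)}{|S|},\qquad -\Delta\psi_c=f(c)\mathbf 1+\kappa_c1_S .$$
The last right-hand side has mean zero, so $\psi_c$ is well defined. The point $E_c=(\psi_c,c\mathbf 1)$ is an equilibrium in $\mathcal Q$ for the constant control $\kappa_c1_S$, and $E_0=0$.

We have $f(2r_*)=-F_*$ and $|f|\le F_*$ on $[-2r_*,2r_*]$. By (1.2), we can fix $C>2r_*$ such that
$$|\kappa_c|<M\qquad\text{for all } |c|\le C.\tag{2.2}$$

**Lemma 2.4.** *Under the constant control $\kappa_C1_S$, every trajectory in $\mathcal Q$ converges to $E_C$.*

*Proof.* The function $V=\frac12\|(x,v)-E_C\|^2$ is proper on $\mathcal Q$, and
$$\dot V=\sum_l(v_l-C)^2\big(\alpha-\beta(v_l^2+Cv_l+C^2)\big)\le-\Big(\tfrac34\beta C^2-\alpha\Big)\sum_l(v_l-C)^2 .$$
The constant in parentheses is positive because $C>2r_*$. A trajectory with $v\equiv C\mathbf 1$ has $\Delta(x-\psi_C)=0$, so it equals $E_C$. LaSalle's invariance principle completes the proof. ∎

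Fix the speed $\bar v$ of the target flock, and note that $|\bar v|\le\sqrt3\,r_*<C$. To keep track of the mean position, we define the *lead* of a trajectory on $[0,T]$ as
$$\int_0^T(\operatorname{av}v-\bar v)\,dt=\operatorname{av}x(T)-\operatorname{av}x(0)-\bar vT .$$
Leads add under concatenation.

**Lemma 2.5.** *There is a neighborhood $\mathcal U$ of $0$ in $\mathcal Q$ with the following property. For all $q\in\mathcal Q$, $q'\in\mathcal U$ and $\Gamma\in\mathbb R$, some admissible control steers $q$ to $q'$ with lead $\Gamma$.*

*Proof. Step 1. Periodic motions.*

Let $A_c$ be the linearization of the reduced system at $E_c$. It has the eigenvector $(0,\mathbf 1)$, with eigenvalue $f'(c)$. It also preserves $\mathcal E_0\times\mathcal E_0$, where its eigenvalues are the roots of
$$\mu^2-f'(c)\mu+\lambda=0.\tag{2.3}$$
Here $\lambda>0$ runs over the eigenvalues of $-\Delta$ on $\mathcal E_0$. If $f'(c)\ne0$, all the real parts have the sign of $f'(c)$. If $f'(c)=0$, the roots are $\pm i\sqrt\lambda$. Fix $\tau>0$ with $\tau\sqrt\lambda<2\pi$ for all these $\lambda$. Then $e^{\tau A_c}-I$ is invertible on $\mathcal E_0\times\mathcal E_0$ for every $c$.

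Let $\Pi_\kappa$ be the time-$\tau$ map in $\mathcal Q$ for the control $\kappa1_S$. Take a compact neighborhood $K\subset\mathcal Q$ of $\{E_c:|c|\le C\}$. Let $u^\varepsilon$ be the control given by Lemma 2.3, and let $\Phi_\varepsilon$ be its flow map in $\mathcal Q$. The controls $u^\varepsilon$ are uniformly bounded and their durations tend to zero. Hence $\Phi_\varepsilon$ and its inverse tend to $\Phi_0:=\mathrm{Id}$ in $C^1$ on compact sets.

For $(\eta,s)\in(\mathcal E_0\times\mathcal E_0)\times\mathbb R$, set
$$\Psi_{\varepsilon,c}(\eta,s)=\Pi_{\kappa_c+s}\big(\Phi_\varepsilon(E_c+\eta)\big)-E_c-\eta\in\mathcal Q .$$
Then $\Psi_{0,c}(0)=0$. The differential $L_c=D\Psi_{0,c}(0)$ acts on $\eta$ as $e^{\tau A_c}-I$, and the vector $L_c(0,1)$ has mean velocity
$$\frac{|S|}N\int_0^\tau e^{tf'(c)}\,dt>0 .$$
So $L_c$ is invertible for all $c$, including the speeds $\pm r_*$ at which the stability changes.

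Given a sufficiently small ball about $0$, for all small $\varepsilon$ the maps $\mathrm{Id}-L_c^{-1}\Psi_{\varepsilon,c}$, $|c|\le C$, are $\frac12$-contractions of that ball. Their fixed points $(\eta_c,s_c)$ are continuous in $c$ and tend to $0$ uniformly as $\varepsilon\to0$. Put
$$q_c=E_c+\eta_c,\qquad P_c=\Pi_{\kappa_c+s_c}\circ\Phi_\varepsilon,\qquad\text{so that}\quad P_c(q_c)=q_c .$$
The lead $\Gamma_c$ of this periodic motion over one period tends to $(c-\bar v)\tau$ as $\varepsilon\to0$. Using (2.2), we take $\varepsilon$ so small that
$$q_c\in K,\qquad |\kappa_c+s_c|<M\quad(|c|\le C),\qquad \Gamma_{-C}<0<\Gamma_C .$$

*Step 2. Attraction and repulsion.*

Since $f'(C)<0$, the matrix $e^{\tau A_C}$ has spectral radius less than one. In a suitable norm, $D\Pi_{\kappa_C}$ therefore has norm less than one on a closed ball $\mathcal U'$ about $E_C$, and $\Pi_{\kappa_C}$ maps this ball into its interior. Since $f'(0)>0$, the same holds for $\Pi_0^{-1}$ on a closed ball $\mathcal U$ about $0$, in another norm.

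These balls do not depend on $\varepsilon$, and both properties persist under $C^1$-small perturbations. After decreasing $\varepsilon$, which is fixed from now on, $P_C$ is a contraction of $\mathcal U'$ with fixed point $q_C$. Likewise, $P_0^{-1}$ is a contraction of $\mathcal U$ with fixed point $q_0$.

*Step 3. Moving along the family.*

The control that defines $P_c$ begins with $u^\varepsilon$, so it is regular at $q_c$. It also lies strictly inside the control bound. Regularity holds in $\mathcal X$, which includes the mean position. The implicit function theorem thus gives a neighborhood $U_c$ of $q_c$ in $\mathcal Q$ and a number $\nu_c>0$ with the following property: any point of $U_c$ can be steered to any point of $U_c$ in one period, with any lead in $[\Gamma_c-\nu_c,\Gamma_c+\nu_c]$.

Call $c$ and $c'$ equivalent if $q_c$ and $q_{c'}$ can be steered to each other. Since $q_c$ is continuous in $c$, the equivalence classes are open in $[-C,C]$. There is therefore only one class.

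*Step 4. Conclusion.*

By Lemma 2.4, we can steer $q$ into $\mathcal U'$. Iterating $P_C$ brings the state into $U_C$, and from there we reach $q_C$ exactly. By Step 3 we continue to $q_{-C}$ and then to $q_0$. For large $k$, the point $P_0^{-k}(q')$ lies in $U_0$. We steer $q_0$ to this point and apply $P_0$ exactly $k$ times, arriving at $q'$.

It remains to adjust the lead. Inserting $j$ loops at $q_C$ adds any number in $[j(\Gamma_C-\nu_C),\,j(\Gamma_C+\nu_C)]$. Since $\Gamma_C>0$, these intervals cover all sufficiently large positive numbers. In the same way, loops at $q_{-C}$ supply all sufficiently large negative numbers. Every real number is a sum of one number of each kind. ∎

### 2.5. Exact arrival at the flock

**Lemma 2.6.** *Let $\varphi$ be a maintainable flock. Every neighborhood of $0$ in $\mathcal Q$ contains a point that can be steered exactly to the reduced state $(\bar\varphi,\bar v\mathbf 1)$.*

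*Proof.* We construct an admissible trajectory backward in time from the target. Put $\bar u=-\Delta\bar\varphi$. For $0\le s\le1$, the constant control $s\bar u$ is admissible, and its flow is the uncontrolled flow translated by $(s\bar\varphi,0)$.

*Step 1. States near $(\bar\varphi,0)$.*

All eigenvalues of $A_0$ have positive real part. So there is $r_0>0$ such that every uncontrolled trajectory starting within distance $r_0$ of $0$ tends to $0$ backward in time. Choose an integer $k>\|(\bar\varphi,0)\|/r_0$.

Start within distance $r_0$ of $(\bar\varphi,0)$, and run backward with the controls $\frac jk\bar u$, $j=k,k-1,\dots,0$, each for a sufficiently long time. Stage $j$ ends as close to $(\frac jk\bar\varphi,0)$ as we wish. In particular, it ends within distance $r_0$ of the next equilibrium, and the last stage ends arbitrarily close to $0$. This proves the lemma when $\bar v=0$.

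*Step 2. Leaving a moving flock backward in time.*

By the symmetry $(w,u)\mapsto(-w,-u)$, we may now assume $\bar v=\sqrt{\alpha/\beta}$. Replace $x$ by $x-\bar\varphi$, write $u=\bar u+\tilde u$, and reverse time. The system becomes
$$x'=-v,\qquad v'=-\Delta x-f(v)-\tilde u,\qquad (x,v)(0)=(0,\bar v\mathbf 1).$$
By Step 1, it suffices to reach a state with $\|(x,v)\|<r_0$. Fix $m_*\in(0,\bar v)$ with $(1+\sqrt N)m_*<r_0$.

Since $\sum_{a\in S}\bar u_a=0$, some $a\in S$ has $\bar u_a\le0$. For $0<\epsilon\le M$, take $\tilde u=\epsilon\delta_a$ on $[0,1]$ and $\tilde u=0$ afterwards. This is admissible even when the target is saturated. To first order in $\epsilon$, the mean velocity at a time $t\ge1$ is
$$\bar v-\frac\epsilon N\,e^{2\alpha t}\int_0^1e^{-2\alpha s}\,ds .$$
By (2.3), the other modes of the linearized backward flow have the exponents $\alpha\pm\sqrt{\alpha^2-\lambda}$ with $\lambda>0$. Their real parts are strictly less than $2\alpha$, so the mean mode eventually dominates. We choose first $t_1>1$ large and then $\epsilon$ small. Then $m_1=\operatorname{av}v(t_1)$ satisfies
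$$m_*<m_1<\bar v,\qquad \|(x(t_1),v(t_1)-m_1\mathbf 1)\|\le(m_*/\bar v)^3\,(\bar v-m_1).\tag{2.4}$$

*Step 3. Following the heteroclinic orbit.*

Let $m'=-f(m)$ with $m(t_1)=m_1$, so that $m$ decreases to $0$. Put $\omega=\|(x,v-m\mathbf 1)\|$. For $t\ge t_1$,
$$\tfrac12(\omega^2)'=-\sum_l\big(f(v_l)-f(m)\big)(v_l-m).$$
As long as $\omega\le\bar v-m$, all the $v_l$ lie in $[-\bar v,\bar v]$, where $-f'\le2\alpha$. During that time, $\omega(t)\le\omega(t_1)e^{2\alpha(t-t_1)}$.

The quantity $(\bar v^2-m^2)/m^2$ grows exactly like $e^{2\alpha t}$, as differentiation shows. Therefore
$$(\bar v-m_1)e^{2\alpha(t-t_1)}=(\bar v-m)\,\frac{\bar v+m}{\bar v+m_1}\,\frac{m_1^2}{m^2}\le(\bar v-m)\frac{\bar v^2}{m^2}.$$
Combining these bounds with (2.4), we get
$$\omega\le\frac{m_*}{\bar v}(\bar v-m)<\bar v-m$$
as long as $m\ge m_*$ and $\omega\le\bar v-m$. By continuity, the solution exists and satisfies this estimate until $m=m_*$. At that time $\omega\le m_*$, so $\|(x,v)\|\le(1+\sqrt N)m_*<r_0$. ∎

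*Proof of Theorem 1.1.* Necessity was proved in Section 2.1. Let $\varphi$ be maintainable and let $w_0,w_1\in\mathcal E$. By Lemma 2.6, some $q'\in\mathcal U$ can be steered to $(\bar\varphi,\bar v\mathbf 1)$, with some lead $\Gamma'$. By Lemma 2.5, we can first steer the reduced initial state to $q'$ with lead
$$\operatorname{av}\bar\varphi-\operatorname{av}w_0-\Gamma'.$$
At the final time $T$, the reduced state is that of the flock, and $\operatorname{av}x(T)=\operatorname{av}\bar\varphi+\bar vT$. Thus $x(T)=\varphi(\cdot,T)$ and $v(T)=\bar v\mathbf 1$. The control $-\Delta\bar\varphi$ keeps $w=\varphi$ from then on. ∎

## 3. Proofs of Theorems 1.2–1.3

### 3.1. Proof of Theorem 1.2

(i) Suppose that $D\ne4$. An element of $H$ fixes $0$, so it is a signed permutation matrix. It also fixes $b$, and the residues $\pm b_i$ are distinct, so it is the identity. By Remark 1, $G_S$ is trivial. If $D=4$, then $n=1$ and $S$ consists of two adjacent sites of a four-cycle, so $G_S$ is again trivial. Theorem 1.1 now applies to all data.

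(ii) If $S=\{a\}$, the reflection $l\mapsto2a-l$ belongs to $G_S$. It is not the identity, because $D\ge3$. The argument of Section 2.1 does not use (1.2), and it excludes all data that are not invariant under this reflection.

(iii) This is the Hautus obstruction [9]. If an eigenspace of $-\Delta$ has dimension greater than $|S|$, it contains some $p\ne0$ that vanishes on $S$. Then $\langle p,y\rangle$ solves a scalar equation in which the control does not appear.

The Fourier mode with frequency $k\in\mathbb Z_D^n$ has the eigenvalue
$$2h^{-2}\sum_i\big(1-\cos(2\pi k_i/D)\big).$$
The $2^nn!$ signed permutations of $(1,\dots,n)$ are distinct modulo $D$ and share one eigenvalue. If $D$ is even, there are $2D-2$ pairs $(k_1,k_2)$ with $k_2=D/2\pm k_1$, and for each of them the two cosines cancel. Grouping the coordinates in pairs, and setting any remaining coordinate to zero, gives $(2D-2)^{\lfloor n/2\rfloor}$ frequencies with a common eigenvalue. ∎

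### 3.2. Proof of Theorem 1.3

The operator $\Delta$ is symmetric and its kernel consists of the constants. It is therefore invertible on the mean-zero part of $\mathcal B_S$, and so every maintainable profile lies in $\mathcal B_S$. For every admissible control, the vector field in (1.1) is tangent to $\mathcal B_S\times\mathcal B_S$. By uniqueness, a trajectory that meets this subspace lies in it at all times. This proves necessity.

For sufficiency, take $\mathcal E=\mathcal B_S$ in Section 2. The conclusion of Lemma 2.1 then holds by definition. Apart from that lemma, Sections 2.3–2.5 use only the closure properties of $\mathcal E$ and the fact that $-\Delta$ is symmetric and nonnegative, with the constants as its kernel. They apply without change. ∎

## 4. Conclusion

Under the force condition (1.2), an initial state of the periodic lattice can be steered to a maintainable flock exactly when it respects the symmetries that fix the actuators. For $D\ge2n+1$, the least number of sufficiently strong actuators that handles all states is two, in every dimension. The eigenvalue multiplicities that govern the linear problem do not affect this count.

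We do not claim that (1.2) is necessary. The proof also gives no bound on the arrival time, because Lemma 2.3 and the neighborhoods $U_c$ are not quantitative. For linear networks, few inputs can force very large control costs [11]. It would be interesting to know how the minimal time with two actuators grows with $N$.

## 5. Statement of AI use

This paper was written by an AI system. The proofs use no numerical computation.

## References

[1] C. O. Aguilar, B. Gharesifard, Almost equitable partitions and new necessary conditions for network controllability, *Automatica* 80 (2017), 25–31.

[2] V. Arvind, J. Köbler, G. Rattan, O. Verbitsky, Graph isomorphism, color refinement, and compactness, *Comput. Complexity* 26 (2017); arXiv:1502.01255.

[3] J. A. Carrillo, D. Kalise, F. Rossi, E. Trélat, Controlling swarms toward flocks and mills, *SIAM J. Control Optim.* 60 (2022); arXiv:2103.07304.

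[4] J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, *Math. Control Signals Systems* 5 (1992), 295–312.

[5] J.-M. Coron, E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, *SIAM J. Control Optim.* 43 (2004), 549–569.

[6] N. Cuneo, J.-P. Eckmann, Controlling general polynomial networks, *Comm. Math. Phys.* 328 (2014); arXiv:1301.1235.

[7] N. Cuneo, J.-P. Eckmann, M. Hairer, L. Rey-Bellet, Non-equilibrium steady states for networks of oscillators, *Electron. J. Probab.* 23 (2018); arXiv:1712.09413.

[8] J. Frisch, Points de platitude d'un morphisme d'espaces analytiques complexes, *Invent. Math.* 4 (1967), 118–138.

[9] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, *Indag. Math.* 31 (1969), 443–448.

[10] V. Jurdjevic, I. Kupka, Polynomial control systems, *Math. Ann.* 272 (1985), 361–368.

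[11] F. Pasqualetti, S. Zampieri, F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* 1 (2014), 40–52.

[12] G. Notarstefano, G. Parlangeli, Controllability and observability of grid graphs via reduction and symmetries, *IEEE Trans. Automat. Control* 58 (2013), 1719–1731.

[13] A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt, Controllability of multi-agent systems from a graph-theoretic perspective, *SIAM J. Control Optim.* 48 (2009), 162–186.

[14] E. D. Sontag, Universal nonsingular controls, *Systems Control Lett.* 19 (1992), 221–224.

[15] S. Strikwerda, H. V. Tran, M.-B. Tran, Controlling discrete semilinear wave equations toward flocks, arXiv:2502.08852.

[16] A. J. Whalen, S. N. Brennan, T. D. Sauer, S. J. Schiff, Observability and controllability of nonlinear networks: the role of symmetry, *Phys. Rev. X* 5 (2015), 011005.
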